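# SHORT-HORIZON MEAN-VARIANCE PORTFOLIOS OF DERIVATIVE SECURITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a portfolio has more derivative securities than risk factors, the covariance matrix of returns degenerates as the horizon $\tau$ shrinks. We study this regime for fairly priced derivatives in smooth elliptic diffusion models, under a mild independence condition. The smallest eigenvalue has order $\tau^q$ for an integer $q\ge2$, yet the mean-variance portfolio converges as $\tau\to0$, under any polyhedral constraints. The unconstrained limit solves an explicit triangular system in the Greeks. We then consider simulation in the multi-asset Black–Scholes model, for payoffs with finite fourth moments whose first observation date is well after the horizon. For unconstrained portfolios with a nonzero limit, the locally minimax error from $n$ pairs of conditionally independent payoffs has order $\tau^{-q}n^{-1/2}$ once this quantity is small. We give a likelihood-ratio estimator whose error has order $n^{-1/2}$ uniformly over short horizons.

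## 1 INTRODUCTION

The mean-variance (MV) model of Markowitz (1952) needs the covariance matrix of returns at a horizon $\tau$. For derivative securities, these returns are conditional expectations. Jewell et al. (2013) replaced them by delta-gamma approximations. Wang et al. (2023), building on Goda (2017), estimated their covariance without bias from two conditionally independent payoffs per scenario. Their asymptotic analysis, like that of Hu (2025), holds the return distribution fixed.

The example of Wang et al. (2023) has ten options, five underlying assets and a one-month horizon. To first order, ten options on five assets carry only five risks, so the first-order problem leaves at least five positions undetermined. This raises two questions. Does the optimal portfolio have a limit as the horizon shrinks? How much simulation is needed to find it?

The small-risk portfolio theory of Samuelson (1970) and Judd and Guu (2001) relies on a nonsingular first-order problem. With continuous trading, redundant derivatives make the optimum non-unique, and Escobar-Anel et al. (2022) select one by an additional $\ell_1$ criterion. Carr and Madan (2001) describe optimal payoffs when all strikes are traded. We know of no answer to either question for a given finite list of derivatives.

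We first prove that the limit exists in smooth elliptic diffusion models, and identify it in the unconstrained case. A related result shows that the MV limit can differ from the expected-utility limit, in contrast to Samuelson's setting.

We then turn to the Black–Scholes model, where $\tau^q$ again denotes the order of the smallest eigenvalue. Under the conditions of Section 4, recovering the unconstrained portfolio from payoff pairs takes $n\gg\tau^{-2q}$ pairs. Methods that also use the scenarios, such as standard nested simulation (Gordy and Juneja 2010) and regression (Broadie et al. 2015), need $\gg\tau^{-q}$ payoffs. For $K$ calls with distinct strikes on one asset and one maturity, $q=K$. Our estimator needs a number of paths that does not grow as $\tau\to0$.

Several of our tools are borrowed. The pairing with lowest-order Taylor terms is that of de Boor and Ron (1990). Related limits occur in best local approximation (Chui et al. 1975) and in flat limits of kernel matrices (Schaback 2005; Barthelmé and Usevich 2021). Our short-time expansion is related to the iterated gradients of Ledoux (1995) and uses the standard symbol calculus for commutators. The likelihood-ratio weights are those of the stochastic mesh (Broadie and Glasserman 2004), which Zhang et al. (2017) applied to portfolio risk at a fixed horizon.

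Section 2 sets up the problem and Section 3 gives the limit. Section 4 treats simulation, Section 5 gives examples, and Section 6 concludes. The appendix contains the proofs.

## 2 PROBLEM FORMULATION

Let $P$ be the real-world measure and $Q$ the pricing measure. Let $Y\in\mathbb R^K$ be the discounted gains per dollar invested in $K$ securities. Cash flows are discounted at the risk-free rate and initial prices are fair. Thus $\mathrm E_QY=0$, and $r_t=\mathrm E_Q[Y\mid\mathcal F_t]$ is the vector of excess returns. Write $\mu_\tau$ and $\Sigma_\tau$ for the mean and covariance of $r_\tau$ under $P$. The MV portfolio is

$$z_\tau=\arg\max_{z\in\mathscr Z}\ z^\top\mu_\tau-\frac\gamma2z^\top\Sigma_\tau z,\tag{1}$$

where $\gamma>0$ and $\mathscr Z$ is a nonempty polyhedron, possibly $\mathbb R^K$. The risk factors $X_t\in\mathbb R^p$ start at $X_0=0$.

**Assumption 1** There are $t_0>0$ and an open ball $B$ centered at $0$, with exit time $\zeta$, such that the following hold on $[0,t_0]$.

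(a) Until $\zeta$, $X$ is a diffusion with generator $\mathcal L=\frac12\sum a_{ij}\partial_i\partial_j+\beta^\top\nabla$ under $Q$ and $\mathcal L+b^\top\nabla$ under $P$. The matrix $a(0,0)$ is positive definite.

(b) For $t<\zeta$, $r_t=f(t,X_t)$, where $(\partial_t+\mathcal L)f=0$. The functions $a,\beta,b,f$ are $C^\infty$ on $[0,t_0]\times\bar B$.

(c) $r_t$ is continuous in $t$, and $\sup_t\mathrm E_P|r_t|^4<\infty$.

Smoothness is required of prices near the current state, and not of payoffs. Binary, barrier and discretely monitored Asian options are therefore allowed. By a linear change of coordinates we take $a(0,0)=I$.

Put $F=f(0,\cdot)$. Then $F(0)=0$, and the derivatives $\partial^\alpha F(0)$ are the Greeks. A function has *order at least $j$* if all its derivatives of order less than $j$ vanish at $0$.

**Assumption 2** For every $z\ne0$, some derivative of $z^\top F$ at $0$ is nonzero.

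For analytic $F$, this says only that the components of $F$ are linearly independent. Define

$$V_j=\{z: z^\top F\text{ has order at least }j\}.$$

So $V_1=\mathbb R^K$, $V_2$ consists of the delta-neutral portfolios, and $V_3$ of the delta-gamma-neutral ones. Let $q$ be the largest $j$ with $V_j\ne\{0\}$. Since $\dim V_2\ge K-p$, we have $q\ge2$ whenever $K>p$.

Choose an orthonormal basis $v_1,\dots,v_K$ and integers $d_1\le\dots\le d_K=q$ such that $V_j=\mathrm{span}\{v_k:d_k\ge j\}$. Let $h_k$ be the Taylor term of degree $d_k$ of $v_k^\top F$. The $h_k$ of any one degree are linearly independent.

For a polynomial $h$ and a smooth function $G$, write $\langle h,G\rangle=h(\partial)G(0)$. On polynomials this is an inner product in which different degrees are orthogonal.

## 3 THE SHORT-HORIZON LIMIT

Let $H(x,\xi)=\frac12\xi^\top a(0,x)\xi$. For small $y\in\mathbb R^p$, solve $\dot x=\partial_\xi H$ and $\dot\xi=-\partial_xH$ with $x(0)=0$ and $\xi(0)=y$. Set

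$$\mathcal E(y)=x(1),\qquad\Theta(y)=\int_0^1b(0,x(s))^\top\xi(s)\,ds.$$

Thus $\mathcal E$ gives geodesic normal coordinates for the metric $a(0,\cdot)^{-1}$, and $\Theta$ integrates the market price of risk along a geodesic. We have $\mathcal E(y)=y+O(|y|^2)$ and $\Theta(0)=0$. If $a=I$ and $b=\theta$ are constant, then $\mathcal E(y)=y$ and $\Theta(y)=\theta^\top y$.

A price function of order $j$ fluctuates on the scale $\tau^{j/2}$. The following lemma, proved in Section A.1, shows that its product with any smooth function has a mean of the much smaller order $\tau^j$.

**Lemma 1** Under Assumption 1, let $g$ and $\varphi$ be smooth on $[0,t_0]\times\bar B$, with $(\partial_t+\mathcal L)g=0$. Suppose $g(0,\cdot)$ has order at least $j$, and let $h$ be its Taylor term of degree $j$. Then

$$\mathrm E_P[(g\varphi)(\tau,X_\tau);\tau<\zeta]=\tau^j\big\langle h,\ e^{\Theta}\varphi(0,\mathcal E(\cdot))\big\rangle+O(\tau^{j+1}).$$

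The remainder is uniform over sets of $\varphi$ that are bounded in every $C^k$ norm.

The next two results are proved in Section A.2.

**Theorem 1** Under Assumptions 1 and 2, the following hold as $\tau\to0$.

(a) The $k$th largest eigenvalue of $\Sigma_\tau$ lies between two positive multiples of $\tau^{d_k}$.

(b) For every nonempty polyhedron $\mathscr Z$, there is $z_0\in\mathscr Z$ with $z_\tau=z_0+O(\tau)$.

(c) If $\mathscr Z=\mathbb R^K$, then $z_0$ is the unique solution of

$$\big\langle h_k,\ e^\Theta\,(1-\gamma z_0^\top F\circ\mathcal E)\big\rangle=0,\qquad k=1,\dots,K.\tag{2}$$

System (2) is block triangular. It determines the delta of the portfolio first, then its gamma, and so on up to order $q$.

**Proposition 1** In addition to Assumptions 1 and 2, suppose that each moment of $r_t$ under $P$ is bounded on $[0,t_0]$. Let $u:\mathbb R\to\mathbb R$ be smooth, with $u''<0$ and $u'$ of polynomial growth. For small $\tau$, $\mathrm E_Pu(z^\top r_\tau)$ has a unique maximizer over $\mathbb R^K$. It equals $z^u+O(\tau)$, where $z^u$ is the unique solution of

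$$\big\langle h_k,\ e^\Theta\,u'(z^\top F\circ\mathcal E)\big\rangle=0,\qquad k=1,\dots,K.\tag{3}$$

If $q=1$ and $u'(0)>0$, then (3) is (2) with $\gamma=-u''(0)/u'(0)$, as in Samuelson (1970). Section 5 shows that this agreement already fails for two calls on one asset.

## 4 A SIMULATION METHOD

We now use the multi-asset Black–Scholes model, as in the example of Wang et al. (2023). Time is measured in units such that no payoff looks at the path before date $1$.

**Assumption 3** $X$ is a standard Brownian motion under $Q$ and has constant drift $\theta$ under $P$. The vector $Y$ is a function of $(X_t)_{1\le t\le T}$, with $\mathrm E_QY=0$ and $\mathrm E_Q|Y|^4<\infty$.

This allows discrete monitoring but excludes barriers monitored continuously from date $0$. We consider horizons $\tau\le1/4$. With $\phi_s$ the $N(0,sI)$ density,

$$f(t,x)=\mathrm E_Q[Y\lambda(t,x;X_1)],\qquad\lambda(t,x;w)=\frac{\phi_{1-t}(w-x)}{\phi_1(w)}.$$

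The Cauchy–Schwarz inequality gives $|f(t,x)|\le Ce^{|x|^2/2}$ for $t\le1/4$, and Assumption 1 holds with $t_0=1/8$. The function $F$ is entire.

### 4.1 Accuracy of Nested Simulation

Nested simulation draws $n$ independent scenarios $X_\tau$ under $P$ and, for each, $m$ conditionally independent payoffs under $Q$. Wang et al. (2023) take $m=2$. They use the sample mean $\bar\mu$ and the symmetrized sample cross-covariance $\bar\Sigma$ of the two payoffs. The following theorem is proved in Section A.4.

**Theorem 2** Let Assumptions 2 and 3 hold, and let $\mathscr Z=\mathbb R^K$.

(a) If $\tau\to0$ and $n\tau^{2q}\to\infty$, then $\bar\Sigma$ is positive definite with probability tending to one, and
$$\gamma^{-1}\bar\Sigma^{-1}\bar\mu-z_\tau=O_p(\tau^{-q}n^{-1/2}).$$

Suppose further that $z_0\ne0$ and that $Y$ depends only on the path from some date $t_1>1$ on. Then there are $c>0$ and payoff vectors $Y^\delta$, $0\le\delta\le\delta_0$, with the following properties. They satisfy Assumptions 2 and 3, they have the same $Q$-distribution as $Y^0=Y$, and for all small $\tau$ and all $n$:

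(b) For $m=2$, every estimator of the MV portfolio that uses only the payoff pairs has, for some $Y^\delta$, error at least $c\min\{1,\tau^{-q}n^{-1/2}\}$ with probability at least $1/3$.

(c) For any $m$, every estimator that uses only the scenarios and the payoffs has, for some $Y^\delta$, error at least $c\min\{1,\tau^{-q/2}(nm)^{-1/2}\}$ with probability at least $1/3$.

Part (b) covers every method of repairing $\bar\Sigma$ into a positive semi-definite matrix.

### 4.2 An Estimator Based on the Pricing Equation

Lemma 1 applies to every solution of the pricing equation. We therefore approximate $f$ by another exact solution and compute the moments of that solution exactly.

Draw $n$ independent $Q$-paths, without branching. Record their payoffs $Y^{(i)}$ and their positions $W_i$ at date $1$. Put

$$\hat F=\frac1n\sum_{i=1}^nY^{(i)}e_{W_i},\qquad e_w(x)=\exp(w^\top x-|x|^2/2)-1.$$

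Here $e_w$ is the initial value of the solution $\lambda(t,x;w)-1$.

Suppose that $g(\tau,X_\tau)$ and $g'(\tau,X_\tau)$ are square integrable under $P$, with $G(x)=\mathrm E_Q\,g(\tau,x+X_\tau)$ and $G'$ defined likewise from $g'$. By the Hermite expansion, their $P$-means are $G(\theta\tau)$ and $G'(\theta\tau)$, and their covariance is

$$C_\tau(G,G')=\sum_{\alpha\ne0}\frac{\tau^{|\alpha|}}{\alpha!}\,\partial^\alpha G(\theta\tau)\,\partial^\alpha G'(\theta\tau).\tag{4}$$

Applied to $F$, these formulas give $\mu_\tau$ and $\Sigma_\tau$. Applied to $\hat F$, they give

$$\hat\mu_\tau=\frac1n\sum_iY^{(i)}(\ell(W_i)-1),\qquad\hat\Sigma_\tau=\frac1{n^2}\sum_{i,j}Y^{(i)}Y^{(j)\top}\big(\Lambda(W_i,W_j)-\ell(W_i)\ell(W_j)\big),$$

where $\ell(w)=1+e_w(\theta\tau)$ and, with $\bar w=w-\theta\tau$ and $\bar w'=w'-\theta\tau$,

$$\Lambda(w,w')=\frac{\ell(w)\ell(w')}{(1-\tau^2)^{p/2}}\exp\frac{2\tau\bar w^\top\bar w'-\tau^2(|\bar w|^2+|\bar w'|^2)}{2(1-\tau^2)}.$$

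The kernel $\Lambda$ is the likelihood ratio that turns two independent positions at date $1$ into the positions of two continuations of one scenario. The matrix $\hat\Sigma_\tau$ is positive semi-definite.

Sampling noise can give a portfolio a Greek that is exactly zero in the true market. We remove such terms as follows. Suppose first that $\mathscr Z$ is an affine set with direction space $V$, and let $\hat\Pi_1$ be the orthogonal projection onto $V$. For $j=1,2,\dots$, let $\hat\Pi_{j+1}$ project onto the span of the eigenvectors of

$$\hat S_j=\hat\Pi_j\Big(\sum_{|\alpha|=j}\partial^\alpha\hat F(0)\,\partial^\alpha\hat F(0)^\top\Big)\hat\Pi_j+I-\hat\Pi_j$$

whose eigenvalues are less than $n^{-1/4}$. Stop when $\hat\Pi_{j+1}=0$ or $j=n$. With $\hat F_{[j]}$ the Taylor term of degree $j$ of $\hat F$, set

$$\check F=\hat F-\sum_j\hat\Pi_{j+1}\hat F_{[j]}.$$

The correction is a polynomial, so it changes only finitely many terms of (4). Let $\hat z_\tau$ solve (1) with the moments of $\check F$. If that problem has no unique solution, take any feasible point.

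For a general polyhedron $\mathscr Z=\{z:\mathbf g_i^\top z\le\kappa_i,\ i=1,\dots,J\}$, we add the constraints one at a time. For $E\subset\{i+1,\dots,J\}$, let $\mathscr Z(i,E)$ be the set on which the first $i$ inequalities hold and those in $E$ hold with equality. Only nonempty sets are considered. The sets $\mathscr Z(0,E)$ are affine, so $\hat z(0,E)$ is defined above. For $i\ge1$, put

$$\hat z(i,E)=\begin{cases}\hat z(i-1,E)&\text{if this point satisfies constraint }i,\\ \hat z(i-1,E\cup\{i\})&\text{otherwise.}\end{cases}\tag{5}$$

In the second case $\mathscr Z(i-1,E\cup\{i\})$ is nonempty by convexity. By induction, $\hat z(i,E)\in\mathscr Z(i,E)$. The estimator is $\hat z_\tau=\hat z(J,\emptyset)$.

### 4.3 Asymptotic Analysis

The following theorem is proved in Section A.5.

**Theorem 3** Under Assumptions 2 and 3, for every nonempty polyhedron $\mathscr Z$,

$$\sup_{0<\tau\le1/4}|\hat z_\tau-z_\tau|=O_p(n^{-1/2}).$$

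The same $n$ paths serve all horizons, and neither $q$ nor the spaces $V_j$ need be known. The constant depends on the market. For $\mathscr Z=\mathbb R^K$, it can be taken the same for all the alternatives $Y^\delta$ in Theorem 2.

The theorem counts simulated paths. Direct evaluation of $\hat\Sigma_\tau$ takes $n^2$ kernel evaluations, and (5) may visit up to $2^J$ affine sets.

## 5 EXAMPLES

**Calls on one asset.** Take $p=1$ and $K$ calls with distinct strikes and maturity $T>1$. Then $z^\top Y=g(X_T)$, where the derivative $g'$ has at most $K-1$ sign changes.

If $z\in V_{K+1}$, then $g'(X_T)$ is orthogonal under $Q$ to every polynomial in $X_T$ of degree less than $K$. One such polynomial has the same signs as $g'$. Hence $g'=0$, and so $z=0$. Since $p=1$, each quotient $V_j/V_{j+1}$ has dimension at most one. Therefore $d_k=k$ and $q=K$, and (2) becomes

$$z_0^\top F(x)=\frac{1-e^{-\theta x}}{\gamma}+O(x^{K+1}).$$

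The limit matches the first $K$ Greeks of a short position in a power of the asset price. For five calls and $\theta\ne0$, Theorem 2(b) requires $n\gg\tau^{-10}$, while Theorem 3 requires only $n\to\infty$.

For $K\ge2$, consider an expected-utility investor with $\gamma=-u''(0)/u'(0)$ and prudence $\pi=-u'''(0)/u''(0)$. Equation (3) gives

$$(z^u)^\top F'(0)=\frac\theta\gamma,\qquad (z^u)^\top F''(0)=\frac{\theta^2(\pi-\gamma)}{\gamma^2}.$$

The MV limit is the case $\pi=0$. The two investors choose the same delta, but for $\theta\neq0$ and $\pi>\gamma$ they choose convexities of opposite signs in the log price.

**The role of the pricing equation.** Take $K=p=1$, no constraints and $\theta\ne0$. The return $X_\tau^3-3\tau X_\tau$ solves the pricing equation, and its MV weight tends to $\theta^3/(6\gamma)$. The approximation $X_\tau^3$ has the same spatial Greeks at date $0$ and also has $Q$-mean zero. Its MV weight is asymptotic to $\theta/(5\gamma\tau)$, which diverges.

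## 6 CONCLUSIONS

In smooth elliptic diffusion models satisfying Assumption 2, the pricing equation makes the MV portfolio converge as the horizon shrinks, although the covariance matrix degenerates. In the Black–Scholes setting of Section 4, nested simulation pays a power of $1/\tau$ to recover the weights, and an estimator that respects the pricing equation does not.

The lower bounds concern the weights. Bounded delta-neutral positions affect the objective only at order $\tau^2$. We have not treated models with jumps, or simulation when the transition density is unknown.

## A APPENDIX

Constants $c,C>0$ may depend on the market, $\gamma$ and $\mathscr Z$, but not on $\tau$, $n$, $m$ or $\delta$.

### A.1 Proof of Lemma 1

Let $\mathcal G=\partial_t+\mathcal L+b^\top\nabla$. Multiply $g\varphi$ by a smooth cutoff that is supported in $B$ and equals one near $0$. This changes the expectation by $O(e^{-c/\tau})$, the order of the probability of leaving a fixed neighborhood of $0$ by time $\tau$. Applying Dynkin's formula $j+1$ times gives

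$$\mathrm E_P[(g\varphi)(\tau,X_\tau);\tau<\zeta]=\sum_{i=0}^j\frac{\tau^i}{i!}\mathcal G^i(g\varphi)(0,0)+O(\tau^{j+1}),$$

with the stated uniformity.

Since $\partial_tg=-\mathcal Lg$, we have $\mathcal G^i(g\varphi)=A_ig$ for the spatial differential operators

$$A_0=\varphi,\qquad A_{i+1}=(\partial_tA_i)+(\mathcal LA_i-A_i\mathcal L)+b^\top\nabla A_i.$$

The top-order terms cancel in the commutator, so $A_i$ has order at most $i$. Let $\sigma_i(x,\xi)$ be its part of order $i$ at $t=0$, with $\partial$ replaced by $\xi$. The Leibniz rule gives

$$\sigma_{i+1}=\partial_\xi H\cdot\partial_x\sigma_i-\partial_xH\cdot\partial_\xi\sigma_i+(b^\top\xi)\sigma_i.$$

Along the flow of Section 3, the $s$-derivative of $\exp(\int_0^sb^\top\xi)\,\sigma_i$ is therefore $\exp(\int_0^sb^\top\xi)\,\sigma_{i+1}$. Because $H$ is quadratic in $\xi$, we have $x(s)=\mathcal E(sy)$ and $\int_0^sb^\top\xi=\Theta(sy)$. Hence

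$$\sigma_i(0,y)=\frac{d^i}{ds^i}\Big[e^{\Theta(sy)}\varphi(0,\mathcal E(sy))\Big]_{s=0}.$$

So $\sigma_j(0,\cdot)/j!$ is the Taylor term of degree $j$ of $e^\Theta\varphi(0,\mathcal E(\cdot))$. Finally, $A_ig(0,0)=0$ for $i<j$, and $A_jg(0,0)=\langle\sigma_j(0,\cdot),h\rangle$. The symmetry of the pairing completes the proof. ∎

### A.2 Proofs of Theorem 1 and Proposition 1

By Assumption 1(c) and the Cauchy–Schwarz inequality, the event $\{\zeta\le\tau\}$ contributes $O(e^{-c/\tau})$ to the first two moments of $r_\tau$. Lemma 1 with $\varphi=1$ and with $\varphi=z^\top f$ gives

$$\begin{aligned}\tau^{-d_k}v_k^\top\mu_\tau&=\langle h_k,e^\Theta\rangle+O(\tau),\\ \tau^{-d_k}v_k^\top\Sigma_\tau z&=\langle h_k,e^\Theta z^\top F\circ\mathcal E\rangle+O(\tau|z|).\end{aligned}\tag{6}$$

The product of the means is absorbed in the second remainder, because $\mu_\tau=O(\tau)$.

Let $M_{kl}=\langle h_k,e^\Theta v_l^\top F\circ\mathcal E\rangle$. It is zero if $d_l>d_k$ and equals $\langle h_k,h_l\rangle$ if $d_l=d_k$. Thus $M$ is block triangular with positive definite diagonal blocks, and is invertible.

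*Part (a).* By (6) and symmetry, the matrix with entries $\tau^{-(d_k+d_l)/2}v_k^\top\Sigma_\tau v_l$ converges to the block diagonal part of $M$. In the basis $(v_k)$, $\Sigma_\tau$ thus lies between two positive multiples of $\mathrm{diag}(\tau^{d_k})$ in the semi-definite order. The min-max principle gives (a).

*Part (c).* The optimality conditions are

$$\tau^{-d_k}v_k^\top(\mu_\tau-\gamma\Sigma_\tau z)=0\quad\text{for all }k.\tag{7}$$

By (6), this is an $O(\tau)$ perturbation of the nonsingular system (2).

*Part (b).* First consider an affine set $z'+V$. Choose $v_k,d_k,h_k$ as before, but for the spaces $V\cap V_j$. The maximizer $z'+\sum_lc_lv_l$ again solves (7), and the limiting matrix is invertible for the same reason. So the maximizer converges at rate $O(\tau)$. It is also an affine function of $z'$ whose slope stays bounded as $\tau\to0$.

For a polyhedron, $z_\tau$ lies in the relative interior of some face, and so maximizes over the affine hull of that face. There are finitely many faces, so $z_\tau$ is within $C\tau$ of a fixed finite set. By Assumption 1(c) and strict concavity, $z_\tau$ is continuous in small $\tau>0$. It therefore stays within $C\tau$ of a single point of that set. ∎

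*Proposition 1.* Write $z=\sum_lc_lv_l$, and let $\Phi_\tau(\mathbf c)$ have components $\tau^{-d_k}\mathrm E_P[v_k^\top r_\tau\,u'(z^\top r_\tau)]$. By Lemma 1 and the moment assumption, $\Phi_\tau=\Phi_0+O(\tau)$ uniformly on compact sets, where $\Phi_0$ is the left side of (3).

The $k$th component of $\Phi_0$ is $u''(0)\sum_{l:d_l=d_k}\langle h_k,h_l\rangle c_l$ plus a polynomial in the $c_l$ with $d_l<d_k$. Hence $\Phi_0$ has a unique zero, and its Jacobian $D$ there is invertible.

For $C$ large and $\tau$ small, the continuous map $\mathbf c\mapsto\mathbf c-D^{-1}\Phi_\tau(\mathbf c)$ sends the closed ball of radius $C\tau$ about that zero into itself. Brouwer's theorem gives a zero of $\Phi_\tau$ in the ball. It is a critical point of a strictly concave objective, and hence its unique maximizer. ∎

### A.3 Two Lemmas for the Black–Scholes Model

For an entire function $G$ and $s>0$, put

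$$\|G\|_s^2=\sum_\alpha\frac{s^{|\alpha|}}{\alpha!}|\partial^\alpha G(0)|^2=(\pi s)^{-p}\int_{\mathbb C^p}|G(x)|^2e^{-|x|^2/s}dx.$$

The identity is that of Bargmann (1961) and can be checked on monomials. Write $\|G\|=\|G\|_{3/10}$. For vector functions, sum the squared norms of the components.

For $\alpha\ne0$, $\partial^\alpha e_w(0)$ is the Hermite polynomial $\mathrm{He}_\alpha(w)$. Mehler's formula therefore gives

$$\|e_w\|^2\le Ce^{3|w|^2/13}.\tag{8}$$

Since $6/13<1/2$, the Cauchy–Schwarz inequality gives $\mathrm E_Q[|Y|^2\|e_{X_1}\|^2]<\infty$. Consequently,

$$\|F\|<\infty,\qquad\mathrm E\|\hat F-F\|^2\le C/n.\tag{9}$$

**Lemma 2** If $G$ has order at least $j$, then for $0<\tau\le1/4$,

$$|G(\theta\tau)|\le C(4\tau)^j\|G\|,\qquad|C_\tau(G,G')|\le C(4\tau)^j\|G\|\|G'\|.$$

*Proof.* Let $\tau$ be complex with $|\tau|\le1/4$. Since $e^{-4|x-\theta\tau|^2}\le Ce^{-10|x|^2/3}$, the integral formula gives $\|G(\theta\tau+\cdot)\|_{1/4}\le C\|G\|$. This bounds $|G(\theta\tau)|$ by $C\|G\|$. By Cauchy–Schwarz, it also bounds every partial sum of (4) by $C\|G\|\|G'\|$. These are entire functions of $\tau$ with a zero of order at least $j$ at $0$. The Schwarz lemma gives the result. ∎

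**Lemma 3** Fix an affine feasible set with direction space $V$, and take $v_k,d_k$ for the spaces $V\cap V_j$. Suppose that $\|\tilde F-F\|\le\delta$. Suppose also that there are $\tilde v_k\in V$ with $|\tilde v_k-v_k|\le\delta$ such that $\tilde v_k^\top\tilde F$ has order at least $d_k$. If $\delta$ is small enough, then for all $\tau\le1/4$ the MV portfolio of $\tilde F$ is unique and within $C\delta$ of that of $F$.

*Proof.* By (4) and Assumption 2, $\Sigma_\tau$ is positive definite on $(0,1/4]$. The matrix of system (7) is thus continuous and invertible there, with an invertible limit at $0$. Its inverse is uniformly bounded.

For small $\delta$ the $\tilde v_k$ form a basis of $V$, so the perturbed optimality conditions are

$$\tau^{-d_k}\big[\tilde v_k^\top\tilde F(\theta\tau)-\gamma C_\tau(\tilde v_k^\top\tilde F,z^\top\tilde F)\big]=0.$$

The function $\tilde v_k^\top\tilde F-v_k^\top F$ has order at least $d_k$ and norm $O(\delta)$. By Lemma 2, the coefficients of this system differ from those of (7) by $O(\delta)$, uniformly in $\tau$. So it has a unique solution within $C\delta$ of the original one. The perturbed objective is concave, so this solution is its unique maximizer. ∎

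### A.4 Proof of Theorem 2

Let $\Gamma$ be the $Q$-law of $(X_1,Y)$. The law of a payoff pair $(Y,Y')$ is the $(y,y')$-marginal of

$$\Lambda(w,w')\,\Gamma(dw,dy)\,\Gamma(dw',dy').\tag{10}$$

*Part (a).* Lemma 2 gives $\Lambda(w,w')\le C(1+\|e_w\|)(1+\|e_{w'}\|)$. Hence $\mathrm E[(1+|Y|^2)(1+|Y'|^2)]$ is bounded in $\tau$, and both $\bar\mu-\mu_\tau$ and $\bar\Sigma-\Sigma_\tau$ are $O_p(n^{-1/2})$. By Theorem 1, $z_\tau$ is bounded and the smallest eigenvalue of $\Sigma_\tau$ is at least $c\tau^q$. The claim follows from

$$\gamma^{-1}\bar\Sigma^{-1}\bar\mu-z_\tau=\bar\Sigma^{-1}\big[\gamma^{-1}(\bar\mu-\mu_\tau)-(\bar\Sigma-\Sigma_\tau)z_\tau\big].$$

*The alternatives.* Let $\nu(dy)=Q(Y\in dy,\,|X_{t_1}|\le R)$. By Assumption 2, the law of $Y$ is not supported on an affine hyperplane. The same holds for $\nu$ when $R$ is large. So there is a bounded function $\chi$ with

$$\int\chi\,d\nu=0,\qquad\int y\chi(y)\,\nu(dy)=z_0.$$

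Given $X_{t_1}$, the vector $X_1$ is a nondegenerate Gaussian independent of $Y$. Therefore

$$\Gamma(dw,dy)\ge c\,1\{|w|\le1\}\,dw\,\nu(dy).\tag{11}$$

Write $v=v_K$. Choose a bounded $\psi$, supported on the unit ball, with $\int\psi\,\mathrm{He}_\alpha=\partial^\alpha(v^\top F)(0)$ for all $|\alpha|\le q$. In particular $\int\psi=0$. The function $\Psi=\int\psi(w)e_w\,dw$ has order at least $q$, and $\Psi-v^\top F$ has order at least $q+1$.

By (11), for small $\delta$,

$$\Gamma_\delta=\Gamma+\delta\,\psi(w)\,dw\,\chi(y)\,\nu(dy)$$

is a probability measure with the same two marginals as $\Gamma$. It is the law of $(X_1,Y^\delta)$ for some function $Y^\delta$ of $X_1$ and the independent increment $X_T-X_1$. The price function of $Y^\delta$ is $F^\delta=F+\delta z_0\Psi$. For small $\delta$, this has the same spaces $V_j$ as $F$, and its MV portfolio $z^\delta_\tau$ exists by Lemma 3.

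*The portfolios are separated.* Put

$$N(\delta,z)=\tau^{-q}\big[v^\top F^\delta(\theta\tau)-\gamma C_\tau(v^\top F^\delta,z^\top F^\delta)\big].$$

Then $N(\delta,z^\delta_\tau)=0$, and by Lemma 2, $N$ is Lipschitz in $z$ uniformly in $\tau$. Also $N(\delta,z_\tau)=\delta A_\tau+O(\delta^2)$, where

$$A_\tau=(v^\top z_0)\,\tau^{-q}\big[\Psi(\theta\tau)-\gamma C_\tau(\Psi,z_\tau^\top F)\big]-\gamma(z_\tau^\top z_0)\,\tau^{-q}C_\tau(v^\top F,\Psi).$$

Replacing $\Psi$ by $v^\top F$ changes $A_\tau$ by $O(\tau)$, by Lemma 2. The bracket then vanishes by (7). Thus $A_\tau\to-\gamma|z_0|^2\langle h_K,h_K\rangle\ne0$. For all small $\tau$ and $\delta$, it follows that

$$|z_\tau^\delta-z_\tau|\ge c\delta.\tag{12}$$

*Part (b).* Let $P_\delta$ be the law of a payoff pair for $Y^\delta$. Put

$$\eta(w')=\int\psi(w)\Lambda(w,w')\,dw=\Psi(\theta\tau)\ell(w')+C_\tau(\Psi,e_{w'}).$$

By Lemma 2 and (8), $\eta(w')^2\le C\tau^{2q}e^{3|w'|^2/13}$. The formula for $\Lambda$ gives $\Lambda(w,w')\ge ce^{-|w'|^2/8}$ for $|w|\le1$. By (10) and (11), every bounded function $g(y,y')$ therefore satisfies

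$$\int g^2dP_0\ge c\int g^2e^{-|w'|^2/8}\,\nu(dy)\,\Gamma(dw',dy')\ge c'\int g^2\,d\nu\,d\nu.\tag{13}$$

Expand (10) with $\Gamma_\delta$ in place of $\Gamma$. Then $\int g\,d(P_\delta-P_0)$ is a sum of three terms. The first is

$$\delta\int g\,\chi(y)\eta(w')\,\nu(dy)\,\Gamma(dw',dy'),$$

the second is its mirror image, and the third is $\delta^2(\int\psi\eta)\int g\,\chi(y)\chi(y')\,d\nu\,d\nu$. Since $3/13+1/8<1/2$, Cauchy–Schwarz and (13) bound each term by $C\delta\tau^q(\int g^2dP_0)^{1/2}$.

The chi-square divergence of $P_\delta$ from $P_0$ is thus at most $C\delta^2\tau^{2q}$. The Kullback–Leibler divergence for $n$ pairs is at most $Cn\delta^2\tau^{2q}$.

Take $\delta=c_1\min\{1,\tau^{-q}n^{-1/2}\}$ with $c_1$ small. By Pinsker's inequality, the two data distributions are within $1/3$ in total variation. Under one of them, any estimator misses its target by at least half the distance in (12) with probability at least $1/3$.

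*Part (c).* Given $X_\tau=x$, the law of one payoff is perturbed by $\delta\bar\Psi(x)\chi\nu$, where $\bar\Psi(x)=\int\psi(w)\lambda(\tau,x;w)\,dw$. By (11), the unperturbed law is at least $cL(x)\nu$, where $L(x)=\int_{|w|\le1}\lambda(\tau,x;w)\,dw$. The conditional chi-square divergence is therefore at most $C\delta^2\bar\Psi(x)^2/L(x)$.

We have $L\ge c$ on the unit ball, and $|\bar\Psi|\le CL\le C'$ everywhere. By Lemma 2,

$$\mathrm E_P\frac{\bar\Psi(X_\tau)^2}{L(X_\tau)}\le C\big[\Psi(\theta\tau)^2+C_\tau(\Psi,\Psi)+P(|X_\tau|>1)\big]\le C\tau^q.$$

The scenarios have the same law in both markets. By the chain rule, the Kullback–Leibler divergence of the full data is at most $Cnm\delta^2\tau^q$. Conclude as in part (b). ∎

### A.5 Proof of Theorem 3

Let $\delta=\|\hat F-F\|$. By (9), $\delta=O_p(n^{-1/2})$. It suffices to prove $\sup_\tau|\hat z_\tau-z_\tau|\le C\delta$ for large $n$ on the event $\{\delta\le n^{-1/3}\}$.

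*Affine sets.* Let $\Pi_j$ project onto $V\cap V_j$, and define $S_j$ like $\hat S_j$, using $F$ and $\Pi_j$. The kernel of $S_j$ is $V\cap V_{j+1}$.

We show by induction that $\hat\Pi_j-\Pi_j=O(\delta)$ for $j\le q+1$. This is clear for $j=1$. If it holds for $j$, then $\hat S_j-S_j=O(\delta)$. For large $n$, the threshold $n^{-1/4}$ therefore selects exactly the eigenvalues that come from the kernel of $S_j$. The spectral projection of an isolated eigenvalue changes by at most a constant times the perturbation (Davis and Kahan 1970), which gives the claim for $j+1$. In particular, the procedure stops by $j=q$.

Since $\Pi_{j+1}F_{[j]}=0$, we have $\|\check F-F\|\le C\delta$. The ranges of the $\hat\Pi_j$ decrease, because $\hat S_j$ is the identity on the kernel of $\hat\Pi_j$. Put $\tilde v_k=\hat\Pi_{d_k}v_k$. Then $\tilde v_k-v_k=O(\delta)$, and for $1\le j<d_k$,

$$\tilde v_k^\top\check F_{[j]}=\tilde v_k^\top(I-\hat\Pi_{j+1})\hat F_{[j]}=0.$$

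Also $\check F(0)=0$. Lemma 3 now gives the bound for affine sets.

*Polyhedra.* By strict concavity, the true maximizers $z(i,E)$ over $\mathscr Z(i,E)$ also satisfy recursion (5). We prove $|\hat z(i,E)-z(i,E)|\le C\delta$ by induction on $i$. The case $i=0$ has just been shown. The induction step is immediate if both recursions take the same branch.

Otherwise, exactly one of $z^*=z(i-1,E)$ and $\hat z(i-1,E)$ satisfies constraint $i$. Hence $|\mathbf g_i^\top z^*-\kappa_i|\le C\delta$. It suffices to show that $z^*$ is within $C\delta$ of $z(i-1,E\cup\{i\})$, since either branch is then accurate.

For $\kappa$ between $\mathbf g_i^\top z^*$ and $\kappa_i$, let $z[\kappa]$ be the true maximizer over $\mathscr Z(i-1,E)\cap\{\mathbf g_i^\top z=\kappa\}$. These sets are nonempty by convexity. Nonempty polyhedra with fixed normals depend continuously on their right-hand sides in Hausdorff distance (Hoffman 1952). So $z[\kappa]$ is a continuous path joining the two points.

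Each $z[\kappa]$ is the maximizer over an affine set defined by a linearly independent subset of the constraints. For each such subset, that maximizer is an affine function of $\kappa$. Its slope is bounded uniformly in $\tau\le1/4$, by Section A.2 and the proof of Lemma 3. The path therefore lies in a union of at most $2^J$ sets of diameter $C\delta$. Being connected, it has diameter at most $2^JC\delta$. This completes the induction.

Finally, for small $\delta_0$, the alternatives of Section A.4 have the same spaces $V_j$ and the same marginal laws as the original market. Their spectral gaps and the inverses in Lemma 3 obey common bounds. The constants for $\mathscr Z=\mathbb R^K$ are therefore uniform over them. ∎
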